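# The price of training once: sharp sample exponents for surrogates of stochastic dynamical systems with various initial distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional generative model, such as the pseudo-reversible normalizing flow, is trained on pairs of initial and final states of a stochastic differential equation (SDE) and then reused for every initial distribution. We determine how many pairs any such method needs in the worst case. The equations are $d$-dimensional, with coefficients that are Lipschitz in space and with possibly degenerate noise. The required accuracy is $\varepsilon$ in the Wasserstein distance $W_1$, uniformly over initial distributions on a cube. If the training states are chosen in advance, $\varepsilon^{-d-\max(2,d)+o(1)}$ pairs are necessary and sufficient. For $d\ge2$, this is the square of the number Monte Carlo needs for one initial distribution. If the states may be chosen adaptively, and the time difference quotients of the coefficients obey the same bounds as the coefficients, the answer is $\varepsilon^{-d-\max(2,d/2)+o(1)}$. The lower bounds come from explicit equations with additive noise, in which a high-dimensional part of the drift is visible only to trajectories that start near one small cube.

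## 1. Introduction

Particle simulations of plasmas and fluids often integrate one SDE for many initial distributions. Yang, Wang, del-Castillo-Negrete, Cao and Zhang [1] proposed to learn the transition law once, from trajectories with uniformly distributed starting points. Their pseudo-reversible normalizing flow (PR-NF) then serves every initial distribution, including point masses. They give a convergence analysis in Kullback–Leibler (KL) divergence, without a rate. A later paper [2] estimates the Monte Carlo error of the loss, and a related surrogate appears in [3]. This paper asks how large the training set must be, whatever the architecture, loss and optimizer.

For general Lipschitz conditional distributions, Bénézet, Cheng and Jaimungal [4] obtain the $W_1$ rate $N^{-1/(d+\max(2,d))}$ from $N$ pairs, up to a logarithm. Lower bounds for general conditional laws perturb the law separately near many inputs; see [5]. Transition laws of SDEs form a much smaller class, because all initial states share the same coefficients. For nondegenerate diffusions, this structure allows the coefficients to be recovered from observations at a fixed time lag [6, 7]. One might therefore expect trajectories from different starting points to inform each other, and the rate of [4] to improve.

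We obtain three results for the Lipschitz equations of [1, §2], which need not be elliptic.

First, with training states chosen in advance, the worst-case exponent does not improve. It equals that of a method which learns each small cube of initial states separately.

Second, for equations that are also regular in time, adaptive choice of the training states lowers the exponent exactly when $d\ge3$, and we find the optimal exponent. By contrast, adaptive sampling does not improve the rate of Hölder regression [8].

Third, on the time-regular class, the error *averaged* over the training distribution can be made small with $\varepsilon^{-d-2+o(1)}$ pairs. For $d\ge3$ the difficulty therefore lies in the transfer to other initial distributions. The table lists the exponents of $1/\varepsilon$ on this class, including three dimensions discussed in [1].

| Task | Exponent | $d=3$ | $d=6$ | $d=10$ |
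|---|---|---|---|---|
| One initial distribution, direct Monte Carlo (classical) | $\max(2,d)$ | 3 | 6 | 10 |
| Averaged error, uniform states (upper bound) | $d+2$ | 5 | 8 | 12 |
| All initial distributions, adaptive states (sharp) | $d+\max(2,d/2)$ | 5 | 9 | 15 |
| All initial distributions, states chosen in advance (sharp) | $d+\max(2,d)$ | 6 | 12 | 20 |

To our knowledge, the lower bounds $2d$ and $3d/2$ for SDEs, and the matching adaptive method, are new. The construction borrows its mechanism from holography and the plasma wave echo [9, 10]. Standard statistical tools are credited where they are used.

Section 2 sets up the problem, and Section 3 constructs the hard equations. Section 4 proves the lower bounds, and Section 5 proves the upper bounds.

## 2. Problem setting

Let $\mathcal D=[0,1]^d$, let $W$ be a $d$-dimensional Brownian motion, and consider
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0\in\mathcal D,\quad t\in[0,1].$$
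The class $\mathcal S$ consists of the equations with Borel coefficients satisfying
$$|b(t,x)|+|\sigma(t,x)|\le L(1+|x|),\qquad |b(t,x)-b(t,y)|+|\sigma(t,x)-\sigma(t,y)|\le L|x-y|.\tag{2.1}$$
These are the hypotheses of [1, §2]. The *time-regular* class $\mathcal S_1\subset\mathcal S$ requires in addition that the quotients
$$\frac{b(t,\cdot)-b(t',\cdot)}{t-t'},\qquad \frac{\sigma(t,\cdot)-\sigma(t',\cdot)}{t-t'}$$
satisfy (2.1) for all $t\ne t'$. It contains every autonomous member of $\mathcal S$. Throughout, $L\ge L_0(d)$ is fixed, with $L_0$ from Lemma 3.1.

Write $P_x$ for the law of $X_1$ given $X_0=x$, and $\mu P=\int P_x\,\mu(dx)$. A *run* at $x\in\mathcal D$ returns an independent sample from $P_x$. A *method* makes at most $N$ runs and returns a kernel $\widehat P$. It may be randomized, and it has no other access to the equation. It is *nonadaptive* if it chooses all initial states before seeing any output. The PR-NF is such a method.

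We measure the error by
$$\operatorname{err}(\widehat P)=\sup_\mu W_1(\mu\widehat P,\mu P)=\sup_{x\in\mathcal D}W_1(\widehat P_x,P_x).$$
This is the largest error in a quantity of interest $\int F\,d(\mu P)$, over initial distributions $\mu$ on $\mathcal D$ and 1-Lipschitz $F$. Theorem 4.6 explains why we do not use KL divergence.

Let $N_{\rm ad}(\varepsilon,\mathcal C)$ be the least $N$ for which some method has $\operatorname{err}\le\varepsilon$ with probability at least $2/3$, for every equation in the class $\mathcal C$. Define $N_{\rm non}(\varepsilon,\mathcal C)$ in the same way, using nonadaptive methods.

Constants $c,C>0$ may depend on $d$, $L$, an auxiliary exponent $\kappa$, and any subscripts shown. The scales $h$ and $\delta$ below are always sufficiently small.

## 3. The hard family of equations

### 3.1. The seven stages

Let $d\ge2$ and $\kappa\in(0,1/4)$. Set
$$s=h^{1-\kappa},\qquad r=1/\lceil h^{2\kappa-1}\rceil,\qquad k=r^{-d}.$$
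Then $h\ll s\ll r$ and $s/r\le2h^\kappa$. Fix $\varphi\in C_c^\infty((-\frac14,\frac14)^d)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-\frac18,\frac18]^d$.

Partition $\mathcal D$ into $k$ *cells* of side $r$ with centers $z_\ell$, and put $\varphi_\ell(y)=\varphi((y-z_\ell)/r)$. Give each cell an angle $\theta_\ell\in[0,2\pi)$.

Separately, tile $\mathbb R^d$ by cubic *blocks* of side $w\in[r,1]$. Put $\chi(y)=\sum_z\varphi((y-z)/w)$, summed over the block centers. Select one block $Q$, with center $z_Q$, and define
$$m(y,\phi_1,\phi_2)=\begin{cases}\chi(y)\sin\phi_1,&y\in Q,\\ \chi(y)\sin\phi_2,&y\notin Q.\end{cases}$$
This function is smooth, since $\chi$ vanishes near the block boundaries.

Let $Z,Z'\in\mathbb R^d$ and $\zeta_1,\dots,\zeta_d\in\mathbb R$ be independent and standard normal. For a constant $a\in(0,1]$, apply the following operations to the current position $y$, starting from $x$:

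1. Add $sZ$.
2. Add $ah\,m(y,y_1/h,y_2/h)\,e_1$.
3. Add $\zeta_1e_2$.
4. Add $\big(y_2+ah\sin(y_2/h)\big)e_1$.
5. Add $(0,\zeta_2,\dots,\zeta_d)$.
6. Add $ah\sum_\ell\varphi_\ell(y)\cos(y_1/h+\theta_\ell)\,e_1$.
7. Add $sZ'$.

Denote the result by $Y$ and its law by $P_x^{Q,\theta}$.

The idea is as follows. Stage 2 bunches the phase $y_1/h$ of the particles in $Q$. Particles elsewhere receive a similar displacement, which leaves this phase uniform. Stages 3–5 spread the particles over a region of unit size while preserving part of the bunching. In stage 6, bunched particles acquire a mean displacement proportional to $\cos\theta_\ell$, whereas the displacement law of the others does not depend on $\theta$. Stage 7 erases the wavelength $h$.

### 3.2. Realization as an SDE

**Lemma 3.1.** *There are $a$ and $L_0$, depending only on $d$, such that every $P^{Q,\theta}$ is the kernel of an equation in $\mathcal S_1$ when $L\ge L_0$. Its coefficients are smooth, and $\sigma$ depends only on $t$.*

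*Proof.* Assign consecutive time intervals of length $1/7$ to the stages. For each stage, fix a smooth nondecreasing $\lambda$ that rises from 0 to 1, with $\lambda'$ compactly supported inside its interval.

For a noise stage, take $b=0$ and $\sigma=A\lambda'(t)/\|\lambda'\|_{L^2}$, where $A$ is the appropriate constant diagonal matrix. For stage 4, take $\sigma=0$ and $b=\lambda'(t)(y_2+ah\sin(y_2/h))e_1$.

Stages 2 and 6 have the form $y\mapsto y+hv(y/h)$. Since $h\le r\le w$, the function $v$ and its first two derivatives are bounded by $a$ times a constant depending on $d$. Choose $a$ so that $\|\nabla v\|\le1/2$. Then $F_t=\mathrm{id}+\lambda(t)v$ is a diffeomorphism, and its velocity field is $\tilde b_t=\lambda'(t)\,v\circ F_t^{-1}$.

We have $\|(\nabla F_t)^{-1}\|\le2$ and $\partial_tF_t^{-1}=-\lambda'[(\nabla F_t)^{-1}v]\circ F_t^{-1}$. Hence $\tilde b$, $\partial_t\tilde b$ and their spatial gradients are bounded in terms of $d$. The drift $b(t,y)=h\tilde b_t(y/h)$, with $\sigma=0$, realizes the stage and obeys the required bounds. ∎

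### 3.3. A formula for the final state

Put $V=x+sZ$, $B=V_2+\zeta_1$, and $\xi=(V,B,\zeta_2,\dots,\zeta_d)$. Define
$$G=(V_1+B,\;B+\zeta_2,\;V_3+\zeta_3,\dots,V_d+\zeta_d),\qquad \phi=(V_1,V_2,B)/h.$$
The position after stage 5 is
$$U=G+hu_0e_1,\qquad u_0=a\,m(V,\phi_1,\phi_2)+a\sin\phi_3.\tag{3.1}$$
Since $U_1/h=\phi_1+\phi_3+u_0$, the final state is
$$Y=G+hue_1+sZ',\qquad u=u_0+a\sum_\ell\varphi_\ell(U)\cos(\phi_1+\phi_3+u_0+\theta_\ell).\tag{3.2}$$
Here $|u_0|\le2$ and $|u|\le3$. Given $V$, the vector $G$ is a translate of a fixed determinant-one linear image of $(\zeta_1,\dots,\zeta_d)$. Its conditional density is therefore at most 1. Its unconditional density is at least $c$ on $\mathcal D$, for every $x\in\mathcal D$.

The *idealized model* keeps (3.1)–(3.2), but takes $\phi$ uniform on $[0,2\pi)^3$ and independent of $(\xi,Z')$. Denote its kernel by $\widetilde P^{Q,\theta}$.

## 4. Analysis of the lower bounds

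The analysis has three steps. Section 4.1 justifies the idealized model. Section 4.2 shows that a method must obtain many runs with $V\in Q$. Section 4.3 counts the runs needed to obtain them.

### 4.1. Averaging of the phases

**Lemma 4.1.** *For every $J$, $\|P_x^{Q,\theta}-\widetilde P_x^{Q,\theta}\|_{\rm TV}\le C_Jh^J$, uniformly in $x$, $w$, $Q$ and $\theta$.*

*Proof.* Let $|f|\le1$ be measurable, and put $f_s(y)=\mathbb Ef(y+sZ')$. The derivatives of $f_s$ of order $j$ are $O(s^{-j})$. Treating $\xi$ and $\phi$ as separate variables, set
$$\Psi(\xi,\phi)=f_s\big(G+hu(\xi,\phi)e_1\big).$$
The $\xi$-derivatives of $u$ of order $j$ are $O(r^{-j})$. Those of $G+hue_1$ are therefore $O(s^{1-j})$ for $j\ge1$. By the chain rule, those of $\Psi$ are $O(s^{-j})$.

Expand $\Psi=\sum_{n\in\mathbb Z^3}\Psi_n(\xi)e^{in\cdot\phi}$. The series converges absolutely and uniformly, and each $\Psi_n$ inherits the derivative bounds of $\Psi$. Let $\varrho$ be the Gaussian density of $\xi$. Its derivatives of order $j$ have $L^1$ norm $O(s^{-j})$.

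The expectations of $f$ in the two models differ by
$$\sum_{n\ne0}\int\Psi_n(\xi)\,\varrho(\xi)\,e^{i(n_1V_1+n_2V_2+n_3B)/h}\,d\xi .$$
In each term, integrate by parts $j$ times in whichever of $V_1,V_2,B$ has the largest $|n_i|$. The term is then at most $C_j(h/(s|n|))^j$ in absolute value. For $j\ge4$ the sum is $O(h^{\kappa j})$. Take $j\ge J/\kappa$. ∎

### 4.2. The information carried by a run

In the idealized model, call a run *marked* if $V\in Q$. A marked run *reads* the cell containing $U$, if there is one.

**Lemma 4.2.** *There are laws $\Gamma_V$, independent of $Q$ and $\theta$, such that the following hold in the idealized model, conditionally on $V$.*

*(a) The output of an unmarked run has law $\Gamma_V$.*

*(b) The output of a marked run depends on $\theta$ only through the angle of the cell it reads. If that angle is replaced by a fresh uniform angle, the output has law $\Gamma_V$.*

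*(c) A marked run reads any given cell with probability at most $3/k$.*

*Proof.* Let $\phi_4$ be a further independent uniform angle, and put $u_0^*=a\chi(V)\sin\phi_2+a\sin\phi_3$. Define $\Gamma_V$ as the conditional law of
$$G+h\Big(u_0^*+a\sum_\ell\varphi_\ell(G+hu_0^*e_1)\cos\phi_4\Big)e_1+sZ'.$$
The sum in (3.2) has at most one nonzero term, belonging to the cell that contains $U$.

If $V\notin Q$, then $u_0=u_0^*$, and neither $u_0$ nor $U$ involves $\phi_1$. Given $(\xi,\phi_2,\phi_3)$, the argument of the cosine is thus uniform modulo $2\pi$. This proves (a).

If $V\in Q$ and the angle is fresh, the argument is uniform given $(\xi,\phi)$. Exchanging $\phi_1$ and $\phi_2$ turns $u_0$ into $u_0^*$. This proves (b).

Finally, $U$ differs from $G$ only in the first coordinate, by at most $2h\le r$. Reading a given cell therefore confines $G$ to a set of volume $3r^d$. Its conditional density is at most 1, which proves (c). ∎

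For the next two lemmas, let $\mu$ be an initial distribution on $\mathcal D$ supported in the cube of side $w/8$ centered at $z_Q$. Fix $g\in C_c^\infty((-\frac12,\frac12)^d)$ with $g(y)=y_1$ on $[-\frac14,\frac14]^d$. For $\tau\in\{\pm1\}^k$, define
$$f_\tau(y)=r\sum_\ell\tau_\ell\,g\big((y-z_\ell)/r\big),\qquad \|\nu-\nu'\|_*=\max_\tau\Big|\int f_\tau\,d(\nu-\nu')\Big|.$$
The derivatives of $f_\tau$ of order $j\ge0$ are $O(r^{1-j})$. Hence
$$\|\nu-\nu'\|_*\le CW_1(\nu,\nu'),\qquad \|\nu-\nu'\|_*\le Cr\|\nu-\nu'\|_{\rm TV}.\tag{4.1}$$

**Lemma 4.3.** *For all $\theta$ and $\theta'$,*
$$\|\mu P^{Q,\theta}-\mu P^{Q,\theta'}\|_*\ge\frac{ch}{k}\sum_\ell|\cos\theta_\ell-\cos\theta'_\ell|-Ch^{1+\kappa}.$$

*Proof.* By Lemma 4.1, we may use the idealized model, with $x\sim\mu$. Let $f=f_\tau$. Since $\|\nabla^2f_s\|\le C/r$ and $\|\nabla f_s-\nabla f\|\le Cs/r$, Taylor's formula gives
$$\mathbb Ef(Y)=\mathbb Ef_s(G)+h\,\mathbb E[u\,\partial_1f(G)]+O(hs/r).$$
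Neither the first term nor the contribution of $u_0$ depends on $\theta$. In the remaining part of $u$, replacing $\varphi_\ell(U)$ by $\varphi_\ell(G)$ changes $u$ by $O(h/r)$. Also $\varphi_\ell\,\partial_1f=\tau_\ell\varphi_\ell$.

Except on an event of probability $O(s/w)=O(s/r)$, we have $|sZ|_\infty\le w/16$. Then $V\in Q$ and $\chi(V)=1$, so $u_0=a\sin\phi_1+a\sin\phi_3$. Averaging over $\phi$ gives
$$\mathbb E\cos(\phi_1+a\sin\phi_1+\phi_3+a\sin\phi_3+\theta_\ell)=\beta^2\cos\theta_\ell,$$
where, by symmetry,
$$\beta=\mathbb Ee^{i(\phi_1+a\sin\phi_1)}=-\mathbb E[\sin\phi_1\,\sin(a\sin\phi_1)]<0.$$
Consequently, with $A_\tau$ independent of $\theta$,
$$\mathbb Ef(Y)=A_\tau+a\beta^2h\sum_\ell\tau_\ell\cos\theta_\ell\;\mathbb E\varphi_\ell(G)+O(h^{1+\kappa}).$$
The density of $G$ is bounded below on $\mathcal D$, so $\mathbb E\varphi_\ell(G)\ge c/k$. Subtract the formulas for $\theta$ and $\theta'$, choosing $\tau_\ell$ as the sign of $\cos\theta_\ell-\cos\theta'_\ell$. ∎

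**Lemma 4.4.** *Let a method make at most $k^2$ runs on $\widetilde P^{Q,\theta}$, where the angles are independent and uniform. Suppose that, with probability at least $49/50$, at most $k/2$ runs are marked. Then there is a fixed $\theta$ for which the same method, run on $P^{Q,\theta}$, satisfies*
$$\|\mu\widehat P-\mu P^{Q,\theta}\|_*>c_1h$$
*with probability at least $9/10$. Here $c_1>0$ is a constant.*

*Proof.* Generate each idealized run by first drawing $V$. For an unmarked run, draw the output from $\Gamma_V$. For a marked run, draw the remaining variables and look up the angle of the cell read. By Lemma 4.2, this gives the correct joint law of $\theta$ and the observations.

Condition on everything generated or looked up, including the randomness of the method. Then $\widehat P$ is fixed, and the unread angles are independent and uniform. Suppose that at least $k/2$ of them are unread. Let $\theta'$ be a conditionally independent copy of $\theta$, and put
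$$S=k^{-1}\sum_\ell|\cos\theta_\ell-\cos\theta'_\ell|.$$
Each unread summand has mean at least $\frac12\mathbb E(\cos\theta_\ell-\cos\theta'_\ell)^2=\frac12$. Thus $S$ has conditional mean at least $1/4$ and conditional variance at most $4/k$. Chebyshev's inequality gives $\mathbb P(S\le1/8)\le256/k$.

By Lemma 4.3, for small $c_1$, both $\mu P^{Q,\theta}$ and $\mu P^{Q,\theta'}$ can lie within $c_1h$ of $\mu\widehat P$ only if $S\le1/8$. The conditional probability that the first does so is therefore at most $16/\sqrt k$. Its unconditional probability is at most $1/50+o(1)$.

Replacing idealized runs by true runs changes this probability by at most $k^2C_Jh^J$, by coupling the runs one at a time. This is $o(1)$ for $J>2d$. Some fixed $\theta$ does at least as badly as the average. ∎

### 4.3. The number of runs

**Theorem 4.5.** *For every $d\ge1$, as $\varepsilon\to0$,*
$$N_{\rm non}(\varepsilon,\mathcal S_1)\ge\varepsilon^{-d-\max(2,d)+o(1)},\qquad N_{\rm ad}(\varepsilon,\mathcal S_1)\ge\varepsilon^{-d-\max(2,d/2)+o(1)}.$$
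*Both bounds hold already for equations with smooth coefficients and state-independent noise.*

*Proof.* In the first two steps, let $d\ge2$ and $w=r$. Align the blocks with the cells, so that $k$ blocks lie in $\mathcal D$. Take $\mu=\delta_{z_Q}$.

*The exponent $2d$.* Consider a nonadaptive method with $N\le k^2/100$. The laws of its variables $V$ do not depend on the equation. Hence some block $Q$ in $\mathcal D$ has at most $N/k\le k/100$ marked runs in expectation. By Markov's inequality, Lemma 4.4 applies.

By (4.1), the error exceeds $ch$ with probability at least $9/10$. Taking $h=\varepsilon/c$ gives $N_{\rm non}\ge c\,\varepsilon^{-2d(1-2\kappa)}$, and $\kappa$ is arbitrary.

*The exponent $3d/2$.* We use a birthday argument, as in lower bounds for uniformity testing [11]. Put $n=\lfloor\sqrt k/20\rfloor$, and consider any method with $N\le kn/100$.

In a reference experiment, answer each run by drawing $V$ and then $Y\sim\Gamma_V$. This experiment does not involve $Q$. We can therefore choose a block $Q$ in $\mathcal D$ that contains at most $n/100$ of the variables $V$ in expectation.

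By Lemma 4.2, the reference experiment can be realized as the idealized model for this $Q$, with a fresh angle supplied to every marked run. Let $\mathcal E$ be the event that at most $n$ runs are marked and no cell is read twice. Markov's inequality and Lemma 4.2(c) give
$$\mathbb P(\mathcal E^c)\le\frac1{100}+\sum_{i=1}^n\frac{3(i-1)}k\le\frac1{50}.$$

Now consider the idealized model with a single uniformly random $\theta$. The first reading of each cell also sees a fresh angle. The two experiments can therefore be coupled to agree until some cell is read twice. So $\mathcal E$ has probability at least $49/50$ in this model too, and Lemma 4.4 applies. We obtain $N_{\rm ad}\ge c\,\varepsilon^{-(3d/2)(1-2\kappa)}$.

*The exponent $d+2$.* This is the usual regression argument, valid for all $d\ge1$. Let $1/h$ be an integer, and partition $\mathcal D$ into cubes of side $h$. For each center $z$, put
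$$P^z_x=N\big(x+ah\varphi((x-z)/h)e_1,\,I\big),\qquad P^0_x=N(x,I).$$
For small $a$, the proof of Lemma 3.1 realizes these kernels in $\mathcal S_1$. Moreover, $W_1(P^z_z,P^0_z)=ah$.

Under $P^0$, some cube receives at most $Nh^d$ runs in expectation. For its center $z$, the chain rule bounds the KL divergence of the observations under $P^0$ from those under $P^z$ by $Nh^{d+2}/2$. If $N\le h^{-d-2}/10$, Pinsker's inequality makes their total variation distance less than $1/3$. The method then cannot have error below $ah/2$ with probability $2/3$ in both cases.

Since $N_{\rm non}\ge N_{\rm ad}$, the three steps prove the theorem. ∎

With the uniform training of [1], the obstruction also applies to an initial distribution that is known beforehand and need not be a point mass.

**Theorem 4.6.** *Let $d\ge2$ and $\kappa\in(0,1/4)$. Let $h$ be sufficiently small and $h^{1-2\kappa}\le w\le1$. Let $\mu$ be any distribution on $\mathcal D$ supported in a cube of side $w/8$. Suppose that a method, which may know $\mu$, uses*
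$$N\le\tfrac1{100}\,w^{-d}h^{-d(1-2\kappa)}$$
*independent uniform initial states. Then, for some equation in $\mathcal S_1$, with probability at least $9/10$,*
$$W_1(\mu\widehat P,\mu P)\ge ch\qquad\text{and}\qquad D_{\rm KL}(\mu P\,\|\,\mu\widehat P)\ge ch^{4\kappa}.$$

*Proof.* Translate the blocks so that the given cube is centered at $z_Q$. Each $V$ has density at most 1, so the expected number of marked runs is at most $Nw^d\le k/100$. Apply Markov's inequality, Lemma 4.4, (4.1) and Pinsker's inequality. ∎

Since $\kappa$ is arbitrary, no KL rate $N^{-\gamma}$ with $\gamma>0$ holds uniformly on $\mathcal S_1$ for uniformly trained methods in dimension $d\ge2$.

## 5. Matching upper bounds

We use two standard consequences of the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities. Uniformly over $\mathcal S$ and $x,x'\in\mathcal D$,
$$\big\|\sup_t|X_t|\big\|_{L^p}\le C_p,\qquad W_1(P_x,P_{x'})\le C|x-x'|.$$

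Fix $\kappa\in(0,1/4)$. Let $\delta$ and $R$ be integer powers of two with $\delta^{-\kappa}\le R<2\delta^{-\kappa}$, and put $K=[-R,R]^d$. We project all outputs onto $K$ and write $\bar P_x$ for the projected law. The moment bounds give $W_1(P_x,\bar P_x)\le C\delta$.

Partition $\mathcal D$ into cubes of side $\delta$. Let $\mathcal X$ be the set of their centers, and let $[x]$ be the center of the cube containing $x$. Kernels on $\mathcal X$ are extended to $\mathcal D$ through $[x]$.

Let $I_j$ denote multilinear interpolation on $2^{-j}\mathbb Z^d$. Put $\Delta_0=I_0$ and $\Delta_j=I_j-I_{j-1}$. Then $\Delta_jf$ is the level-$j$ interpolant of its own nodal values. For 1-Lipschitz $f$,
$$|f-I_jf|\le C2^{-j}\quad(j\ge0),\qquad |\Delta_jf|\le C2^{-j}\quad(j\ge1).\tag{5.1}$$

### 5.1. A finite list of candidate kernels

**Lemma 5.1.** *For $\mathcal C=\mathcal S_1$ or $\mathcal C=\mathcal S$, there is a finite family $\mathcal N$ of kernels from $\mathcal X$ to $K$ with the following property. For every equation in $\mathcal C$, some $\Pi^*\in\mathcal N$ admits, at every $x\in\mathcal X$, a coupling of $\bar P_x$ and $\Pi^*_x$ with*
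$$\mathbb P(|Y-Y'|>R^2\delta)\le\delta^{d+1}.\tag{5.2}$$
*One can take $\log|\mathcal N|\le CR^{d+1}\delta^{-d}\log(1/\delta)$ for $\mathcal S_1$, and $\log|\mathcal N|\le CR^d\delta^{-d-2}\log(1/\delta)$ for $\mathcal S$.*

*Proof.* For $\mathcal S_1$, we use a hierarchical decomposition as in sparse grids [12]. Let $f(t,y)$ be an entry of $b$ or $\sigma$. Apply (2.1) and (5.1) to $f$ and to its time difference quotients. At each of the $O(R^d2^{jd})$ level-$j$ nodes $y\in K$, the function $t\mapsto\Delta_jf(t,y)$ then has supremum and Lipschitz constant at most $CR2^{-j}$.

For $2^{-j}\ge\delta$, such functions have a uniform $\delta$-net of logarithmic size $CR2^{-j}/\delta$. Summing over these levels and their nodes gives the stated bound. Thus $\mathcal S_1$ splits into the stated number of groups, within which coefficients differ by at most $C\delta\log(1/\delta)$ on $[0,1]\times K$. Put the projected kernel of one equation from each group into $\mathcal N$.

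Drive two equations of a group by the same Brownian motion. Stop at time 1 or when the first solution leaves $K$. By BDG and Gronwall, the stopped solutions differ by at most $C_p\delta\log(1/\delta)$ in $L^p$. The exit probability is at most $C_pR^{-p}$. Markov's inequality with large $p$ gives (5.2).

For $\mathcal S$, put $t_i=i\delta^2$, and let $\langle y\rangle$ be a nearest point of $\delta\mathbb Z^d\cap K$. With an independent Brownian motion $W'$, define $Y_0=x$ and
$$dY_t=b(t,\langle Y_{t_i}\rangle)\,dt+\sigma(t,\langle Y_{t_i}\rangle)\,dW_t+\delta\,dW'_t,\qquad t_i\le t<t_{i+1}.$$
This process has bounded moments of every order. It follows that $\|Y_t-\langle Y_{t_i}\rangle\|_{L^p}\le C_p\delta$. BDG and Gronwall then give $\|X_1-Y_1\|_{L^p}\le C_p\delta$.

The chain $(Y_{t_i})$ has conditionally Gaussian increments. They are specified by $O(R^d\delta^{-d-2})$ bounded means and covariance matrices, and every covariance is at least $\delta^4I$. Group the equations by rounding these parameters to precision $\delta^{d+8}$.

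Within a group, the transition laws of the chains differ by $O(\delta^{d+4})$ in total variation. Their endpoint laws therefore differ by $O(\delta^{d+2})$. Put the projected endpoint kernel of one chain from each group into $\mathcal N$. Gluing the couplings gives (5.2). ∎

### 5.2. Testing a candidate

The next lemma combines the multiscale reduction of Deng, Li and Wu [13] with a $\chi^2$ statistic in the manner of [14]. We include a proof because the test must accept approximate matches.

**Lemma 5.2.** *Let $\eta\le1/2$ be a power of two, let $\gamma\in(0,1/2)$, and let $\nu'$ be a known law on $[0,1]^d$. There is a test using*
$$O\Big(\eta^{-\max(2,d/2)}\log\frac{\log(4/\eta)}{\gamma}\Big)$$
*samples from an unknown law $\nu$ on $[0,1]^d$, each of whose guarantees below holds with probability at least $1-\gamma$.*

*(a) It accepts if $\nu,\nu'$ have a coupling with $\mathbb P(|Y-Y'|>\eta)\le\eta^{d+1}$.*

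*(b) It rejects if $W_1(\nu,\nu')>C\eta\log(1/\eta)$.*

*The sample size does not depend on $\nu'$.*

*Proof.* Fix a scale $\rho=2^{-j}\in[\eta,1]$ and put $\alpha=\eta/\rho$. Let $\psi_z$ be the multilinear hat functions at this scale. They form a partition of unity on $[0,1]^d$. Define
$$p_z=\int\psi_z\,d\nu,\qquad q_z=\int\psi_z\,d\nu',\qquad \omega_z=\nu'\{|y-z|_\infty\le2\rho\}+\rho^d,$$
$$v_z=\frac{p_z-q_z}{\sqrt{\omega_z}},\qquad D=\sum_zv_z^2.$$
Then $q_z\le\omega_z$ and $\sum_z\omega_z\le5^d+2^d$.

In case (a), the coupling gives
$$|p_z-q_z|\le\sqrt d\,\alpha\,\nu'\{|y-z|_\infty\le2\rho\}+\eta^{d+1}\le\sqrt d\,\alpha\,\omega_z.$$
Hence $D\le C_0\alpha^2$, where $C_0=d(5^d+2^d)$.

Conversely, suppose that $D\le3C_0\alpha^2$ at every scale. Cauchy–Schwarz gives $\sum_z|p_z-q_z|\le C\alpha$. Expand a 1-Lipschitz function vanishing at 0 using (5.1). Each scale contributes $O(\rho\alpha)=O(\eta)$, and so does the remainder. Thus $W_1(\nu,\nu')\le C\eta\log(1/\eta)$. It therefore suffices to distinguish $D\le C_0\alpha^2$ from $D>3C_0\alpha^2$ at each scale.

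Put $\Phi_z(y)=(\psi_z(y)-q_z)/\sqrt{\omega_z}$. Let $T$ be the inner product of the sample means of $\Phi$ over two independent batches of size $n$. If $\Sigma$ is the covariance matrix of $\Phi(Y)$, then
$$\mathbb ET=D,\qquad \operatorname{Var}T=\frac{2v^\top\Sigma v}{n}+\frac{\operatorname{tr}\Sigma^2}{n^2}.$$
Jensen's inequality for the partition of unity gives $\Sigma\preceq\operatorname{diag}(p_z/\omega_z)$. Also $p_z/\omega_z\le1+\rho^{-d/2}|v_z|$. Hence
$$\operatorname{Var}T\le\frac{2(D+\rho^{-d/2}D^{3/2})}{n}+\frac{C\rho^{-d}(1+D)}{n^2}.$$

Take $n=\lceil C_1\rho^{-d/2}\alpha^{-2}\rceil$ with $C_1$ large. Since $\alpha\le1$, the variance is at most $\max(D,\alpha^2)^2/100$. By Chebyshev's inequality, comparing $T$ with $2C_0\alpha^2$ distinguishes the two cases with error probability at most $9/100$.

Take a majority over $O(\log(\log(4/\eta)/\gamma))$ repetitions, and accept if every scale accepts. The scales can share their samples. Finally, $\rho^{-d/2}\alpha^{-2}=\rho^{2-d/2}\eta^{-2}\le\eta^{-\max(2,d/2)}$. ∎

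### 5.3. The sample exponents

**Theorem 5.3.** *For every $d\ge1$, the following hold as $\varepsilon\to0$.*

*(i) For both $\mathcal C=\mathcal S$ and $\mathcal C=\mathcal S_1$,*
$$N_{\rm non}(\varepsilon,\mathcal C)=\varepsilon^{-d-\max(2,d)+o(1)},$$
*and uniform initial states attain this exponent.*

*(ii) For adaptive methods,*
$$N_{\rm ad}(\varepsilon,\mathcal S_1)=\varepsilon^{-d-\max(2,d/2)+o(1)},\qquad N_{\rm ad}(\varepsilon,\mathcal S)\le\varepsilon^{-d-2-\max(2,d/2)+o(1)}.$$

*(iii) On $\mathcal S_1$, a method using $\varepsilon^{-d-2+o(1)}$ uniform initial states achieves $\int_{\mathcal D}W_1(\widehat P_x,P_x)\,dx\le\varepsilon$ with probability at least $2/3$.*

*Proof.* The lower bounds are Theorem 4.5. For each upper bound, we obtain error $\delta^{1-O(\kappa)}$ with $\delta^{-e-O(\kappa)}$ runs, where $e$ is the claimed exponent. This suffices because $\kappa$ is arbitrary.

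*(i)* We use local empirical measures, as in [4]. By [15], the empirical measure of $n$ samples from any law on $[0,1]^d$ has expected $W_1$ error at most $Cn^{-1/\max(2,d)}\log(1+n)$.

Take $n=\lceil(R^2/\delta)^{\max(2,d)}\rceil$, and make $2n\delta^{-d}$ uniform runs. By the Chernoff bound, every cube of side $\delta$ receives at least $n$ runs with probability $1-o(1)$. For each cube, return the empirical measure of its first $n$ projected outputs.

Given the assignment of runs to cubes, these outputs are independent samples from a law within $C\delta$ of $P_x$, for every $x$ in the cube. Their expected empirical error is at most $C\delta$. Changing one sample changes that error by at most $CR/n$. By McDiarmid's inequality, it exceeds its mean by $\delta$ with probability at most $e^{-cR^2}=o(\delta^d)$. A union bound gives $\operatorname{err}\le C\delta$ with probability $1-o(1)$.

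*(ii)* We use a version of the halving algorithm [16]. Take $\mathcal N$ from Lemma 5.1, and set
$$M=\delta^{-d}+\lceil\log_2|\mathcal N|\rceil+1,\qquad \gamma=\frac1{10M},\qquad \eta=\frac{R\delta}2.$$
After rescaling $K$ to the unit cube, (5.2) implies the hypothesis of Lemma 5.2(a).

Maintain a list of candidates, initially $\mathcal N$, and visit the points of $\mathcal X$ in order. One round at $x$ consists of the following steps.

1. Draw one fresh sample at $x$, of the size required by Lemma 5.2.
2. Using this same sample, test $\Pi_x$ for every remaining candidate $\Pi$. Delete the rejected candidates, and abort if none remains.
3. If at least half were deleted, repeat at $x$. Otherwise choose a surviving $\Pi$ uniformly at random, set $\widehat P_x=\Pi_x$, and move to the next point.

Every round either halves the list or completes a point. There are therefore at most $M$ rounds. The candidate $\Pi^*$ is deleted with probability at most $M\gamma$, which bounds the probability of aborting.

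Call $\Pi$ *bad at $x$* if $W_1(\Pi_x,\bar P_x)>CR^2\delta\log(1/\delta)$, with $C$ large enough for Lemma 5.2(b). Condition on the history before a round, and let $\Lambda$ be the size of the list. The expected number of bad survivors is at most $\gamma\Lambda$. An output is selected only if more than $\Lambda/2$ candidates survive. Thus the round produces a bad output with probability at most $2\gamma$.

The total failure probability is at most $3M\gamma<1/3$. On success, $\operatorname{err}\le CR^2\delta\log(1/\delta)$. The number of runs is at most $M\delta^{-\max(2,d/2)-O(\kappa)}$. The two bounds on $\log|\mathcal N|$ give the two assertions.

*(iii)* We use a minimum-distance estimator [17]. For each pair $\Pi,\Pi'\in\mathcal N$, choose $F(x,y)$ that depends on $x$ through $[x]$, is 1-Lipschitz in $y$, vanishes at $y=0$, and satisfies
$$\int F(x,y)\,(\Pi_{[x]}-\Pi'_{[x]})(dy)=W_1(\Pi_{[x]},\Pi'_{[x]}).$$
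Write $\Pi F=\int_{\mathcal D}\int F(x,y)\,\Pi_{[x]}(dy)\,dx$. Let $\widehat F$ be the empirical mean of $F$ over $\lceil CR^2\delta^{-2}\log(2|\mathcal N|)\rceil$ uniform runs.

Since $|F|\le CR$ on $\mathcal D\times K$, Hoeffding's inequality puts every $\widehat F$ within $\delta$ of its expectation, with probability at least $2/3$. By (5.2), we then have $\max_F|\Pi^*F-\widehat F|\le CR^2\delta$.

Return a candidate $\widehat P$ minimizing this discrepancy. The function $F$ belonging to the pair $(\widehat P,\Pi^*)$ gives
$$\int_{\mathcal D}W_1(\widehat P_x,\Pi^*_{[x]})\,dx\le CR^2\delta.$$
Since $W_1(\Pi^*_{[x]},P_x)\le CR^2\delta$, the assertion follows. ∎

## 6. Conclusion

Under the Lipschitz hypotheses of [1, §2] and for $d\ge2$, a nonadaptive surrogate with guaranteed $W_1$ accuracy $\varepsilon$ for all initial distributions needs $\varepsilon^{-2d+o(1)}$ trajectories. This is the cost of $\varepsilon^{-d+o(1)}$ separate Monte Carlo studies, and no change of network or loss can reduce it. Changing how the training states are chosen can. For time-regular equations with $d\ge4$, adaptive choice lowers the exponent from $2d$ to exactly $3d/2$, because testing a candidate law is cheaper than learning one.

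These are worst-case results for methods that see only initial and final states, and they do not contradict the experiments of [1]. The hard equations are time dependent and have degenerate noise. We make no lower-bound claim for the autonomous or uniformly elliptic subclasses, or under the additional Jacobian bounds of [1, Assumption 4.1]. The adaptive method is not computationally efficient. Without time regularity, its exponent exceeds our lower bound by 2, so in that class we have proved a gain from adaptivity only for $d\ge5$.
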